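# Refitting Can Square a Tipping Fraction: Sharp Bounds for Randomized Experiments

Claude

*Autonomous unpublished manuscript*

What does a tipping fraction computed with fixed adjustments guarantee once the controls are refitted? We answer this for population least squares with a binary offer assigned independently of the controls, assuming only second moments. For every added-variable plot, the largest refitted movement over all compatible controls is asymptotic to an explicit multiple of $\sqrt p$ as the excluded share $p$ vanishes. The fixed-adjustment movement is $o(\sqrt p)$. In a balanced experiment with a symmetric binary outcome, a small tipping fraction $\rho$ can therefore fall to $(4+o(1))\rho^2$, and no further. With an unrestricted number of controls, it is NP-hard to distinguish this from a refitted tipping fraction of at least $\rho/3$. Fixed adjustments can also overstate worst-case movement, by a logarithmic factor and no more. For controls with finite support, we bound the understatement by a design constant, which is optimal at small shares if some cell has its own indicator. For a balanced offer with two-way fixed effects, it is the length of the longest cycle in the design.

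## 1. Introduction

Konrad and Kuschnig (2026a) develop confidence intervals for the smallest share of a population whose exclusion overturns a regression conclusion. Their Supplement adds simultaneous bands for the worst-case movement of the coefficient. Both targets residualize the outcome and the regressor once, in the full population, so both are functions of the added-variable plot.

A researcher who actually lost the excluded units would re-estimate the control coefficients. Konrad and Kuschnig keep the two exercises distinct and note that they are not ordered. In their Mindspark audit the two nearly coincide, giving coefficients of 0.18447 and 0.18426 after the same exclusion (Supplement, Table S3). We determine how far their guarantees can be extended to refitting.

Consider a balanced experiment with success rates of 51% and 49%, and baseline controls that are uncorrelated with the outcome. The fixed-adjustment tipping fraction for the sign is 2%, whatever those controls are. We show that with one suitable control, excluding 0.17% reverses the refitted sign. We also show that no choice of such controls permits a reversal at 0.11%.

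### 1.1. Contributions

Throughout, the offer is binary and independent of the controls.

Our main result is a *square-root law* (Theorem 1). For each plot, it identifies the largest compatible refitted movement to leading order as $p\to0$, including the constant. The lower bound needs only one control. It also holds with two-way fixed effects, where every control is an indicator. The upper bound places no condition on dimension or leverage.

A *logarithmic law* governs the opposite error (Theorem 2). The worst refitted movement is at least the fixed-adjustment movement divided by a logarithm. A two-way layout attains this loss against every exclusion rule, even when refitting is allowed a much larger budget.

Two further results concern information beyond the plot. Knowing a finite support for the controls gives a constant-factor comparison between the two-sided curves at budgets $p$ and $3p$. We find the best factor for small budgets when one cell has its own indicator (Theorem 3). With an unrestricted number of controls, even the full data do not let an efficient algorithm improve on the square-root guarantee in the worst case, unless P = NP (Theorem 4).

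### 1.2. Related literature

Broderick, Giordano, and Meager (2020) approximate worst-case deletion to first order, and Konrad and Kuschnig (2026b) solve the problem exactly for fixed residualized inputs. In our setting the two curves agree up to a factor $1+O(p)$, so our comparisons apply to both. Hu et al. (2024) and Huang et al. (2025) show that additive approximations can select poor subsets and miss fragility. Theorem 2 concerns a different failure, in which no exclusion achieves the predicted movement.

The closest construction is due to Rubinstein and Hopkins (2025). They perturb a rare indicator so that deleting a few rows exposes a hidden regressor. We use this masking idea, and their separation of a first-order term from a correction. Our examples must also respect randomization and reproduce a prescribed plot, and they are matched by upper bounds. For sub-Gaussian data, Azar, Feldman, and Nadler (2025) bound the refitted movement of a coefficient at order $p\log(1/p)$. Theorem 1 gives the sharp order when randomization replaces tail conditions on the controls.

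Moitra and Rohatgi (2023) prove a conditional running-time lower bound for exact auditing. Theorem 4 rules out every constant-factor approximation, using a theorem of Guruswami and Raghavendra (2009).

We also borrow three classical tools. These are the projection geometry behind extreme bounds (Leamer, 1978), the link between two-way layouts and electrical networks (Tjur, 1991), and Jacobi's representation of weighted least squares (Ben-Tal and Teboulle, 1990). Our design constant is an $\ell_1$ version of the circuit imbalance surveyed by Ekbatani, Natura, and Végh (2022).

**Roadmap.** Section 2 defines the two curves, Section 3 states the results, and Section 4 discusses their scope. All proofs are in Section A.

## 2. Fixed and Refitted Adjustments

### 2.1. Setup and assumptions

**Assumption 1** (Randomized offer). *The record $(y,w,z)$ has finite second moments, and the span $\mathcal H$ of the coordinates of $z$ contains the constants. The offer $w\in\{0,1\}$ is independent of $z$, with $P(w=1)=\pi\in(0,1/2]$. The least-squares residual $u$ of $y$ on $(w,z)$ has variance $\sigma^2>0$.*

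Taking $\pi\le1/2$ only labels the arms, and redundant controls are allowed. Standardize the offer as
$$
v:=\frac{w-\pi}{\sqrt{\pi(1-\pi)}}\in\{W,-1/W\},\qquad W:=\sqrt{\frac{1-\pi}{\pi}},
$$
and write $y=\vartheta v+z'\eta+u$. The *plot* is the joint law of $(v,\vartheta v+u)$.

In a *two-way layout*, $z$ consists of the indicators of two categorical variables. Its cells are the edges of a bipartite graph on the row and column levels. The space $\mathcal H$ consists of sums of a row effect and a column effect.

### 2.2. Two sensitivity curves

An exclusion rule is a weight $D=D(y,w,z)\in[0,1]$, with retention weight $R=1-D$. A rule that uses auxiliary labels can be replaced by its conditional expectation given the record, which preserves all weighted moments.

Let $\vartheta_{\rm fix}(D)$ be the $R$-weighted slope through the origin in the plot. Let $\vartheta_{\rm re}(D)$ be the coefficient on $v$ in the $R$-weighted regression of $y$ on $(v,z)$. Both are uniquely defined when $\mathbb E D<\pi$, by Lemma 1. For $0<p<\pi$, define
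$$
\delta(p):=\sup_{\mathbb E D\le p}\{\vartheta-\vartheta_{\rm fix}(D)\},\qquad
\Delta(p):=\sup_{\mathbb E D\le p}\{\vartheta-\vartheta_{\rm re}(D)\}.
$$
Rescaling $R$ changes neither slope, so $\delta$ is the curve of Konrad and Kuschnig. We write $\bar\delta$ and $\bar\Delta$ for the corresponding suprema of absolute movement.

For a margin $c>0$, the two tipping fractions are
$$
p^\dagger:=\inf\{p:\delta(p)\ge c\},\qquad p^\ddagger:=\inf\{p:\Delta(p)\ge c\},
$$
both capped at $\pi$. The sign conclusion has $c=\vartheta$.

Finally, let $T(p)$, $\tau_1(p)$ and $\tau_2(p)$ be the suprema of $\mathbb E[Dvu]$, $\mathbb E[D|u|]$ and $\mathbb E[Du^2]$ over $\mathbb E D\le p$. They depend only on the plot. Since $\vartheta-\vartheta_{\rm fix}(D)=\mathbb E[Dvu]/\mathbb E[Rv^2]$,
$$
T(p)\le\delta(p)\le\frac{T(p)}{1-p/\pi},\qquad T(p)\le W\tau_1(p)\le W\sqrt{p\,\tau_2(p)}=o(\sqrt p). \tag{1}
$$

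## 3. Sharp Comparisons with Refitting

### 3.1. Largest movement compatible with a plot

Let $F_1$ and $F_0$ be the distribution functions of $u$ in the two arms. Both have mean zero. Define
$$
m(t):=\pi F_1^{-1}(t)+(1-\pi)F_0^{-1}(t),\qquad \sigma_*^2:=\int_0^1m(t)^2\,dt .
$$
The proof shows that $\sigma_*^2$ is the largest part of the residual variance that a baseline variable could explain nonlinearly. Quantile functions are nonnegatively correlated, so $\pi\sigma^2\le\sigma_*^2\le\sigma^2$. If $F_1=F_0$, then $\sigma_*=\sigma$.

**Theorem 1** (Square-root law). *Fix a plot, and let $\Delta^*(p)$ be the supremum of $\Delta(p)$ over all populations that satisfy Assumption 1 and have this plot. For $0<p<\pi$,*
$$
\frac{\sigma_*}{2}\sqrt{p(1-2p)}\;\le\;\Delta^*(p)\;\le\;\frac{\sigma\sqrt p+3W\tau_1(p)}{2(1-p/\pi)} . \tag{2}
$$
*As $p\downarrow0$,*
$$
\Delta^*(p)=\Big(\frac{\sigma_*}{2}+o(1)\Big)\sqrt p .
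$$
*Both statements remain true if the supremum is restricted to an intercept and one control, or to two-way layouts.*

By (1), $\Delta^*(p)/\delta(p)\to\infty$ for every plot. In particular, no tail or smoothness condition on the plot makes the fixed-adjustment curve a constant-factor bound for refitting.

**Corollary 1** (Squared tipping fractions). *Let $\pi=1/2$, consider the sign conclusion, and let $\rho\downarrow0$.*

*(i) In the binary plot, $\vartheta v+u$ equals $v$ with probability $(1+\rho)/2$ in each arm, and $-v$ otherwise. Here $p^\dagger=\rho$.*

*(ii) In the Gaussian plot, $u\sim\mathrm N(0,1)$ in each arm and $\vartheta=\rho$. Here $p^\dagger\sim\rho/\sqrt{2\log(1/\rho)}$.*

*In both cases, the infimum of $p^\ddagger$ over populations with that plot satisfying Assumption 1 is $(4+o(1))\rho^2$.*

Section S4.2 of the Supplement shows that residual shape affects $p^\dagger$ at a given signal-to-noise ratio. These two plots have tipping fractions of different orders, yet they give the same leading-order guarantee under refitting. The numbers in the introduction follow from (2) at $\rho=0.02$.

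### 3.2. Overstatement by fixed adjustments

**Theorem 2** (Logarithmic law). *Under Assumption 1, the following hold.*

*(i) For every population and $0<p\le\pi/2$,*
$$
\Delta(p)\ge\frac{\delta(p)}{32\,\lceil 2\log_2\{8\sigma/\delta(p)\}\rceil}.
$$

*(ii) Fix $\pi$ and $a\in(1/2,1]$. There is a constant $C$ such that, for every sufficiently small $p$, some population with a two-way layout has $\delta(p)\ge\sigma p$ and*
$$
\bar\Delta(p^a)\le\frac{C\,\delta(p)}{\log(1/p)} .
$$

The condition $\delta(p)\ge\sigma p$ makes the logarithm in (i) of order at most $\log(1/p)$, so the two parts match. With margin $c=\delta(p)$, the populations in (ii) have $p^\dagger\le p$ and $p^\ddagger\ge p^a$. Thus refitting can also raise a tipping fraction almost to its square root.

The example has about $\log(1/p)$ groups that give equal support to the conclusion. With fixed adjustments their contributions add. Under refitting, an exclusion in one group shrinks the residuals of the later groups, and the total movement stays within a constant multiple of one contribution.

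### 3.3. Finite covariate support

Suppose $z$ takes values in a known finite set $\mathcal Z$ on which the constant is a linear function. A *circuit* is a minimal linearly dependent subset of $\mathcal Z$. It carries a relation $\sum_jc_jz_j=0$ that is unique up to scale. Define
$$
\chi:=\max_{\text{circuits}}\frac{\sum_j|c_j|}{\min_j|c_j|},
$$
and set $\chi=2$ if there is no circuit, that is, if the controls are saturated.

**Theorem 3** (Optimal design constant). *Consider populations that satisfy Assumption 1 and have $z\in\mathcal Z$.*

*(i) For $0<p<\pi/3$,*
$$
\bar\Delta(p)\le\frac{\chi}{2\pi}\cdot\frac{\bar\delta(3p)}{1-p/\pi}.
$$
*For saturated controls, also $\Delta(p)\le\delta(p)/(\pi-p)$ for all $p<\pi$.*

*(ii) Suppose $\mathcal Z$ has at least two points, one of which lies outside the span of the others. For any $p,p'\in(0,\pi)$, the supremum of $\Delta(p)/\bar\delta(p')$ over populations is at least $(1-p'/\pi)\chi/(2\pi)$. Hence*
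$$
\lim_{p\downarrow0}\ \sup_P\frac{\bar\Delta(p)}{\bar\delta(3p)}=\frac{\chi}{2\pi}.
$$

*(iii) If $|u|\le1$ and $p<\pi$, then $\bar\Delta(p)\le p(W+\sqrt{\chi-1})/(1-p/\pi)$. Conversely, for each integer $2\le n\le1/p$, some population with a two-way layout has $\chi\le4n$, $|u|\le1$ and $\Delta(p)\ge c_\pi p\sqrt n$. The constant $c_\pi>0$ depends only on $\pi$.*

The condition in (ii) says that some cell has its own indicator. Adding such a cell to a design leaves $\chi$ unchanged.

TABLE 1: Design constants for common controls

| Controls | $\chi$ |
|---|---|
| Indicators for any number of strata | $2$ |
| Two-way layout containing a cycle | Length of the longest cycle |
| Complete $I\times J$ layout | $2\min(I,J)$ |
| Intercept and a score in $\{0,\dots,J\}$ | $2J$ |

*Notes.* For a balanced offer, $\chi$ is the factor in Theorem 3. The circuits of a two-way layout are its cycles, with alternating coefficients $\pm1$. Scores $i<j<k$ form a circuit with coefficients $(k-j,\,i-k,\,j-i)$.

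Part (i) converts the Supplement's bands, where they apply, into upper confidence bounds for refitted movement. Balanced experiments with only stratum indicators pay a factor of about two, regardless of the number of strata. Part (iii) shows that, for bounded residuals, the square-root order is reached once cycles have length of order $1/p$.

### 3.4. Certificates from the full data

An auditor sees the controls as well as the plot. In the worst case, this extra information cannot be used efficiently.

**Theorem 4** (Hardness). *Fix $\varepsilon>0$ and a sufficiently small rational $\rho>0$. Consider rational data sets, with any number of controls, whose empirical law satisfies Assumption 1 with $\pi=1/2$ and has the binary plot of Corollary 1. It is NP-hard to distinguish the following cases.*

*(a) Deleting at most a share $(4+\varepsilon)\rho^2$ of the rows makes the refitted coefficient negative.*

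*(b) Every exclusion of share at most $\rho/3$ leaves it positive.*

Every such data set has $p^\dagger=\rho$. Since $\rho$ can be arbitrarily small, the minimum number of deletions that reverses a least-squares coefficient is NP-hard to approximate within any constant factor. By Corollary 1, the constant 4 in (a) cannot be lowered.

## 4. Discussion

**Regular populations.** The gaps persist where the Supplement's inference is valid. Adding a small independent Gaussian error to any finite-support example verifies its Proposition S6, after redundant columns are dropped. Each movement is linear in $u$ with norm at most $(1-p/\pi)^{-1/2}$, so both curves change arbitrarily little. Our results limit what the fixed-adjustment target implies about refitting. They do not contradict its coverage guarantees or the Mindspark audit.

**Order of limits.** The extremal populations depend on $p$, and they must. For one population with nonsingular design and $\mathbb E[\|z\|^2u^2]<\infty$, the correction in (3) below is
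$$
\mathbb E[Dvz]'\,\mathbb E[Rzz']^{-1}\,\mathbb E[Duz]=o(p)
$$
uniformly in $D$, by Cauchy–Schwarz. Since $T(p)\ge p\,\mathbb E(vu)_+$, it follows that $\Delta(p)/\delta(p)\to1$. Theorem 1 shows that the plot cannot reveal how small $p$ must be for this approximation to hold.

**Scope.** The square-root examples use a nonlinear conditional mean, which the projection framework allows. We have not treated offer probabilities that vary with the controls. We also determine $\Delta^*(p)$ only to leading order, with (2) as the bound at a fixed share.

## A. Proofs

### A.1. Refit identities and interpolation bounds

Fix $D$ with $\mathbb E D\le p<\pi$. Write $\langle f_1,f_2\rangle_R=\mathbb E[Rf_1f_2]$, and let $\Pi$ be the corresponding projection onto $\mathcal H$. Choose any versions $h=\Pi v$ and $g=\Pi u$ in $\mathcal H$, and set
$$
r=\mathbb E[R\mid z],\qquad \iota=\frac{\mathbb E[Rv\mid z]}{r},\qquad \mu=\frac{\mathbb E[Ru\mid z]}{r},\qquad L_D=\|v-h\|_R^2,
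$$
with $0/0=0$. The function $\iota$ measures the imbalance between the arms after exclusion.

**Lemma 1** (Refit identity). *We have $\|h\|_R^2\le\|\iota\|_R^2\le p$ and $1-p/\pi\le L_D\le\mathbb E[Rv^2]\le1$. Moreover,*
$$
L_D\{\vartheta-\vartheta_{\rm re}(D)\}=\mathbb E[Dvu]+\mathbb E[Rhu]=\mathbb E[D(v-h)u]=\mathbb E[Dv(u-g)]. \tag{3}
$$

*Proof.* Randomization gives $r\iota=\operatorname{Cov}(R,v\mid z)$ and $\operatorname{Var}(v\mid z)=1$. Since $\operatorname{Var}(R\mid z)\le r(1-r)$, we obtain $r\iota^2\le1-r$ and $\|\iota\|_R^2\le p$. Also $h=\Pi\iota$. Therefore
$$
L_D=\mathbb E[Rv^2]-\|h\|_R^2\ge1-(W^2+1)p=1-p/\pi .
$$
Partialling out the controls gives $\vartheta_{\rm re}(D)=\vartheta+\mathbb E[R(v-h)u]/L_D$. The three expressions in (3) follow from $\mathbb E[vu]=\mathbb E[hu]=\mathbb E[vg]=0$ and $\mathbb E[Rhu]=\mathbb E[Rhg]=\mathbb E[Rvg]$. □

**Lemma 2** (Interpolation bounds). *Let $z\in\mathcal Z$, and suppose $r>0$ on its support.*

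*(a) The projection $\Pi$ maps variables with values in $[0,1]$ to functions with values in $[1-\chi/2,\chi/2]$.*

*(b) On functions of $z$, its operator norm is at most $\chi-1$ in both the supremum norm and the $R$-weighted $L^1$ norm.*

*The curves $\Delta$ and $\bar\Delta$ are unchanged if only rules with $r>0$ are allowed.*

*Proof.* Drop redundant coordinates. With positive weights and full column rank, a least-squares solution is a convex combination of the solutions of the nonsingular square subsystems (Ben-Tal and Teboulle, 1990). It therefore suffices to bound the interpolant of the retained cell means on a basis of support points.

Expand a support point in such a basis as $z_0=\sum_ja_jz_j$. Either $z_0$ belongs to the basis, or it forms a circuit with the points for which $a_j\ne0$. In both cases $\sum_j|a_j|\le\chi-1$. Since the constant is linear, $\sum_ja_j=1$, so the positive coefficients sum to at most $\chi/2$. This proves (a) and the supremum bound. Self-adjointness gives the $L^1$ bound.

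For a general rule, use $(1-\epsilon)D$ and let $\epsilon\downarrow0$. The fitted functions $h$ stay bounded, and every limit point solves the normal equations for $D$. By (3), the refitted coefficients converge. □

### A.2. The square-root law

*Proof of Theorem 1.*

*Upper bound.* The reflection $2\Pi-I$ is an isometry, so
$$
\mathbb E[Rhu]=\langle\Pi\iota,\mu\rangle_R\le\tfrac12\|\iota\|_R\|\mu\|_R+\tfrac12\langle\iota,\mu\rangle_R .
$$
We have $|\iota|\le W$ and $\mathbb E[R|\iota|]=\mathbb E|\mathbb E[Dv\mid z]|\le Wp$. Thus $R|\iota|/W$ is itself an exclusion rule of share at most $p$, which gives $\langle\iota,\mu\rangle_R=\mathbb E[R\iota u]\le W\tau_1(p)$. By Lemma 1,
$$
\vartheta-\vartheta_{\rm re}(D)\le\frac{\|\mu\|_R\sqrt p+3W\tau_1(p)}{2(1-p/\pi)} . \tag{4}
$$
The bound $\|\mu\|_R\le\sigma$ gives the upper bound in (2).

For the limiting constant, draw $u_1$ and $u_0$ given $z$ from the conditional residual laws of the two arms. By randomization, their marginal laws are $F_1$ and $F_0$, and
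$$
\mathbb E[u\mid z]=\mathbb E[\pi u_1+(1-\pi)u_0\mid z].
$$
Jensen's inequality and the rearrangement inequality yield $\|\mathbb E[u\mid z]\|_2\le\sigma_*$.

The event $\{r<1-\sqrt p\}$ has probability at most $\sqrt p$. On this event, use $r\mu^2\le\mathbb E[u^2\mid z]$. On its complement, use $r\mu=\mathbb E[u\mid z]-\mathbb E[Du\mid z]$. Together these give
$$
\|\mu\|_R^2\le\tau_2(\sqrt p)+\frac{\{\sigma_*+\sqrt{\tau_2(p)}\}^2}{1-\sqrt p}=\sigma_*^2+o(1).
$$
The remainder depends only on the plot. Substituting in (4) and using (1) proves the asymptotic upper bound.

*Common ingredients of the examples.* Let $U$ be uniform on $(0,1)$ and independent of $w$. Set $u=F_w^{-1}(U)$ and $y=\vartheta v+u$, so that $\mathbb E[u\mid U]=m(U)$. Divide the population into groups independently of $(U,w)$. The controls will depend only on the group and on $U$, so Assumption 1 holds. They reproduce the given plot whenever they are orthogonal to $u$.

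Two groups, $A_1$ and $A_0$, have mass $\alpha<p$ each. We retain only the arm $w=1$ in $A_1$ and only the arm $w=0$ in $A_0$, at total cost $\alpha$. Let $s=W$ on $A_1$, $s=-1/W$ on $A_0$, and $s=0$ elsewhere. Then $v=s$ on the retained parts of both groups, $\mathbb E[Rs]=0$, and $\mathbb E[Rs^2]=\alpha$.

*One control.* Add a mask group of mass $\epsilon=p-\alpha$ and a bulk group of mass $\beta=1-2\alpha-\epsilon$. Define
$$
x=\begin{cases}m(U)&\text{in the bulk},\\ -(\beta/\epsilon)\,m(U)&\text{in the mask},\\ \lambda s&\text{in }A_1\cup A_0.\end{cases}
$$
Then $\mathbb E[xu]=\beta\sigma_*^2-\beta\sigma_*^2=0$, as required.

Exclude the mask as well, for a total share $p$. The rule does not depend on $U$, so $\mathbb E[Dvu]=0$. The retained moments are
$$
\mathbb E[Rx]=\mathbb E[Rv]=0,\quad \mathbb E[Rxv]=\lambda\alpha,\quad \mathbb E[Rxu]=\beta\sigma_*^2,\quad \mathbb E[Rx^2]=\beta\sigma_*^2+\lambda^2\alpha .
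$$
Choosing $\lambda=\sigma_*\sqrt{\beta/\alpha}$ gives
$$
\mathbb E[Rhu]=\frac{\lambda\alpha\beta\sigma_*^2}{\beta\sigma_*^2+\lambda^2\alpha}=\frac{\sigma_*}{2}\sqrt{\alpha\beta}.
$$
Apply (3) with $L_D\le1$, and let $\alpha\uparrow p$.

*Two-way layout.* Now omit the mask group and give the bulk mass $\beta=1-2\alpha$. Split $(0,1)$ at a point where the nondecreasing function $m$ changes sign. Cut each side into $n$ intervals with equal integrals of $|m|$. This divides the bulk into $2n$ cells with
$$
\mathbb E[u\mathbf 1_{\rm cell}]=\pm f,\qquad f=\frac\beta n\int_0^1m_+ .
$$
Arrange these cells in a cycle with alternating signs, placing the lightest positive cell next to the lightest negative cell. That pair has mass at most $1/n$.

Divide each of $A_1$ and $A_0$ into $k$ equal cells, independently of $(U,w)$. Use these cells alternately to form a path that runs parallel to the light pair. At every vertex the incident residual totals cancel, so $u$ is orthogonal to the fixed effects.

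Exclude the light pair as well. For large $n$ the total share is at most $p$, and $|\mathbb E[Dvu]|\le W\tau_1(1/n)\to0$. The retained graph is a single cycle. Give its cells alternating signs $c_e$ that agree with the bulk signs, and orient the new path so that the $A_0$ cells have sign $+1$.

Let $\omega_e$ be the retained cell masses. On this cycle $\mathcal H=\{\phi:\sum_ec_e\phi_e=0\}$, and its orthogonal complement is spanned by $(c_e/\omega_e)_e$. We have $\iota=0$ in the bulk and $\mu=0$ elsewhere, so $\langle\iota,\mu\rangle_R=0$. Put
$$
\kappa=\frac{k}{\sqrt{\pi(1-\pi)}},\qquad V=\sum_{e\text{ in the retained bulk}}\frac{f^2}{\omega_e}.
$$
Then $\sum_ec_e\iota_e=-\kappa$, $\sum_ec_e\mu_e=V/f$, and $\sum_e\omega_e^{-1}=V/f^2+\kappa^2/\alpha$. Therefore
$$
\mathbb E[Rhu]=-\frac{(\sum_ec_e\iota_e)(\sum_ec_e\mu_e)}{\sum_e\omega_e^{-1}}=\frac{\kappa fV}{V+(\kappa f)^2/\alpha}. \tag{5}
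$$

Let $n\to\infty$. At each continuity point where $m\ne0$, the interval containing that point shrinks to it, so the interval averages converge to $m$ there. By Fatou's lemma and Jensen's inequality, their mean square tends to $\sigma_*^2$. Omitting the light pair costs at most $\tau_2(1/n)$, so $V\to\beta\sigma_*^2$. Since $f\to0$, we can choose $k$ with $\kappa f\to\sigma_*\sqrt{\alpha\beta}$. Then (5) tends to $\sigma_*\sqrt{\alpha\beta}/2$. Letting $\alpha\uparrow p$ completes the proof. □

*Proof of Corollary 1.* In the binary plot, $\vartheta=\rho$ and $vu\in\{1-\rho,-1-\rho\}$. Hence $\delta(p)=(1-\rho)p/(1-p)$ and $p^\dagger=\rho$. Also $\sigma^2=1-\rho^2$, $\sigma_*^2=1-\rho$ and $\tau_1(p)\le2p$.

In the Gaussian plot, $\sigma_*=\sigma=1$. Both $\delta(p)$ and $\tau_1(p)$ are asymptotic to $p\sqrt{2\log(1/p)}$, which gives the stated $p^\dagger$.

In both cases, (2) gives $\Delta^*(p)=(1/2+o(1))\sqrt p$ as $(p,\rho)\to0$. This curve crosses $\rho$ at $p=(4+o(1))\rho^2$. □

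### A.3. The logarithmic law

*Proof of Theorem 2(i).* Write $T=T(p)$, so that $0<T\le\sigma$. Let $D_0$ attain $T$ and vanish where $vu\le0$. Records with $u/v\le T/4$ contribute at most $T/4$ to $\mathbb E[D_0vu]$. So do records with $u/v>4\sigma^2/T$.

The remaining ratios are covered by $n=\lceil2\log_2(4\sigma/T)\rceil$ intervals of the form $(t,2t]$. For one of them, the rule $D_1=D_0\mathbf 1\{t<u/v\le2t\}$ satisfies
$$
T_1:=\mathbb E[D_1vu]\ge\frac{T}{2n},\qquad \mathbb E[D_1v^2]\le\frac{T_1}{t},\qquad \mathbb E[D_1u^2]\le2tT_1 .
$$
Take $D=D_1/4$. Then
$$
\tfrac34\|h\|_2^2\le\|h\|_R^2=-\mathbb E[Dvh]\le\tfrac14\sqrt{T_1/t}\,\|h\|_2 .
$$
Thus $\|h\|_2\le\frac13\sqrt{T_1/t}$ and $|\mathbb E[Dhu]|\le\sqrt2\,T_1/12$. By (3),
$$
\Delta(p)\ge\frac{3-\sqrt2}{12}\,T_1\ge\frac{T}{16n}.
$$
Finally, (1) gives $T\ge\delta(p)/2$. □

*Proof of Theorem 2(ii).*

*The layout.* Fix an integer $M$ with $a(2M-2)>M$. For an integer $K$, put $\ell=10^{MK}$ and start with row levels $0,\dots,K$.

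A *wire* of even length $n$ and conductance $S$ is a path of $n$ cells that joins two of these levels through new levels. Each of its cells has probability $\nu Sn$, where $\nu$ normalizes the total mass. For $i=1,\dots,K$, include two wires:

- a series wire from $i-1$ to $i$, with length $10^i$ and conductance 1;
- a return wire from $i$ to $0$, with length $\ell$ and conductance $S_i$, where $S_i=8.1$ for $i<K$ and $S_K=9$.

Then $\nu\asymp1/(K\ell^2)$. Let $y=\vartheta v+y_0(z)$, where $y_0$ alternates between $1/10$ and $-1/10$ along the first series wire and vanishes elsewhere. The function $u-g$ is the $R$-weighted residual of $y_0$. By Lemma 2, we may assume that all cell retention rates $r_e$ are positive.

*Reduction to a ladder network.* Along a wire, the alternating sum of a function in $\mathcal H$ is the difference between the row effects at its ends. The values on the wire are otherwise unrestricted. The alternating residual sums therefore have the form $\gamma_{i-1}-\gamma_i$ on series wire $i$ and $\gamma_i$ on return wire $i$. Here $\gamma_0=1$, and $\gamma_1,\dots,\gamma_K$ are free.

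Consider a wire with alternating sum $t$, and let $\bar r$ be the harmonic mean of its retention rates. Its weighted squared error is smallest when the residuals have magnitudes $|t|\bar r/(nr_e)$. The minimum is $\nu S\bar rt^2$, and at the minimum
$$
\mathbb E[D|u-g|\mathbf 1_{\rm wire}]=\nu Sn|t|(1-\bar r). \tag{6}
$$
Write $\bar r=1-\theta_i$ on series wire $i$ and $\bar r=1-\theta_i'$ on return wire $i$. The regression minimizes
$$
\sum_i(1-\theta_i)(\gamma_{i-1}-\gamma_i)^2+\sum_iS_i(1-\theta_i')\gamma_i^2 .
$$
Put $H(r,G)=rG/(r+G)$. Eliminating $\gamma_K,\gamma_{K-1},\dots$ in turn gives
$$
\frac{\gamma_i}{\gamma_{i-1}}=\frac{1-\theta_i}{1-\theta_i+G_i},\qquad G_i=S_i(1-\theta_i')+H(1-\theta_{i+1},G_{i+1}), \tag{7}
$$
with the last term omitted at $i=K$. In particular, $0\le\gamma_i\le\gamma_{i-1}\le1$.

*Fixed adjustments.* Without exclusion, $G_i=9$, $\gamma_i=10^{-i}$ and $\sigma^2=0.9\nu$. Each series wire then has $\mathbb E[|u|\mathbf 1_{\rm wire}]=9\nu$. The series wires have total mass $p_K=\nu\sum_i100^i$. Excluding their records with $vu>0$ gives
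$$
\delta(p_K)\ge9\sqrt{\pi(1-\pi)}\,K\nu . \tag{8}
$$

*Refitting.* Take any rule with $\mathbb E D\le\nu\ell$. Each return cell has mass at least $8\nu\ell$, so the quantities $1-r_e$ sum to at most $1/8$ over all return cells. On return wire $i$ we have $\theta_i'\le\ell^{-1}\sum_e(1/r_e-1)$. Hence
$$
\sum_i\theta_i'\le\frac1{7\ell}.
$$
By (6), the return wires contribute at most $9\nu/7$ to $\mathbb E[D|u-g|]$.

The same bound gives $G_i=9-\epsilon_i$ with $0\le\epsilon_i\le1$. On $[0,1]\times[8,9]$, the two partial derivatives of $H$ are at most $1$ and $1/2$. Thus
$$
\epsilon_i\le9\theta_i'+\theta_{i+1}+\epsilon_{i+1}/2,
$$
where $\theta_{K+1}=\epsilon_{K+1}=0$. Set $\Theta_i=\sum_{j\le i}\theta_j$ and $E_i=\sum_{j\le i}\epsilon_j$. Summing gives $E_i\le1+(\Theta_i+1)+(E_i+1)/2$, so $E_i\le2\Theta_i+5$. By (7),
$$
10^i\gamma_i=\prod_{j\le i}\frac{1-\theta_j}{1-(\theta_j+\epsilon_j)/10}\le\exp\Big\{-\Theta_i+\frac{\Theta_i+E_i}{8}\Big\}\le e^{1-\Theta_i/2}.
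$$
Using (6) and $\theta_i\le1$, the series wires contribute at most
$$
\nu\sum_i10^i\theta_i\gamma_{i-1}\le10e^{3/2}\nu\sum_i\theta_ie^{-\Theta_i/2}\le10e^{3/2}\nu\int_0^\infty e^{-t/2}\,dt\le90\nu .
$$
The last expression in (3) now gives, for large $K$,
$$
\bar\Delta(\nu\ell)\le\frac{92W\nu}{1-\nu\ell/\pi}. \tag{9}
$$

*Choice of depth.* Given a small $p$, take the least $K$ with $p_K\le p$. Then $p\asymp p_K\asymp10^{-(2M-2)K}/K$, so $K\asymp\log(1/p)$. Since $\nu\ell\asymp10^{-MK}/K$, the choice of $M$ ensures $p^a\le\nu\ell$ for small $p$. The comparison follows from (8) and (9). Finally, $\delta(p)/\sigma$ is at least a constant multiple of $K\sqrt\nu\asymp K^{3/2}\nu\ell$, so it eventually exceeds $p$. □

### A.4. Finite covariate support

*Proof of Theorem 3.* Put $\Lambda=\chi/(2\pi)-1$ and $\hat w=\Pi w$, so that $h/v=(\hat w-\pi)/(w-\pi)$. For the upper bounds, Lemma 2 lets us assume $r>0$.

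*Part (i).* Lemma 2(a) gives $|\hat w-\pi|\le\chi/2-\pi$, and hence $|h/v|\le\Lambda$. Lemma 2(b) gives
$$
\mathbb E[R|h/v|]\le\frac{\chi-1}{\pi}\,\mathbb E\big|\mathbb E[D(w-\pi)\mid z]\big|\le\frac{\chi-1}{\pi}\,p\le2\Lambda p .
$$
Also $\mathbb E[D|h/v|]\le\Lambda p$. Let $\psi=(R-D)h/v$. Its positive and negative parts, divided by $\Lambda$, are exclusion rules of share at most $3p$. Since $\mathbb E[Rhu]=-\mathbb E[Dhu]$,
$$
|\mathbb E[Rhu]|=\tfrac12|\mathbb E[\psi vu]|\le\Lambda\,\bar\delta(3p).
$$
Adding $|\mathbb E[Dvu]|\le\bar\delta(3p)$ in (3) proves the first claim.

For saturated controls, $\hat w\in[0,1]$ and $0\le(v-h)/v\le1/\pi$. Then $\pi D(v-h)/v$ is an exclusion rule of share at most $p$. This gives $\mathbb E[D(v-h)u]\le T(p)/\pi$ and the second claim.

*Part (ii).* Let $z_*$ be the point outside the span of the others. Write a maximizing circuit as $z_0=\sum_{j\ge1}a_jz_j$ with $\sum_j|a_j|=\chi-1$, so that the positive coefficients sum to $\chi/2$. If there is no circuit, take $z_0=z_1\ne z_*$ and $a_1=1$.

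Place a group of mass $\epsilon$ at each $z_j$ with $j\ge1$, a group of mass $\epsilon^2$ at $z_0$, and the remaining mass at $z_*$. Let $u$ be an independent fair sign in the arm $w=0$ of group 0, and zero elsewhere. It is orthogonal to the regressors.

In group $j\ge1$, retain only the arm $w=\mathbf 1\{a_j>0\}$. In group 0, exclude the records with $vu>0$. The total share is $O(\epsilon)$. Interpolating the retained offers at the points $z_j$, $j\ge1$, has squared error $O(\epsilon^2)$ outside $z_*$, while each of these groups has retained mass at least $\pi\epsilon$. Hence $\hat w(z_j)\to\mathbf 1\{a_j>0\}$ and $\hat w(z_0)\to\chi/2$ as $\epsilon\to0$.

On the excluded part of group 0, $(v-h)/v=\hat w(z_0)/\pi$. By (3),
$$
\Delta(p)\ge\Big(\frac{\chi}{2\pi}+o(1)\Big)\mathbb E(vu)_+,\qquad\text{whereas}\qquad\bar\delta(p')\le\frac{\mathbb E(vu)_+}{1-p'/\pi}.
$$

*Part (iii).* If $|u|\le1$, then $|g|\le\chi-1$ and $\|g\|_R^2=-\mathbb E[Dgu]\le(\chi-1)p$. Thus $|\mathbb E[Rhu]|=|\langle h,g\rangle_R|\le p\sqrt{\chi-1}$. Together with $|\mathbb E[Dvu]|\le Wp$, this proves the upper bound.

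For the converse, use the graph and exclusion leading to (5). Give each of the $2n$ bulk cells mass $p/4$, with residuals alternating between $1$ and $-1$. Take $\alpha=p/2$ and $k=\lceil\sqrt n\rceil$. Put the remaining mass in an isolated cell, and set $u=0$ outside the bulk. Every cycle has length at most $4n$, the excluded share is $p$, and $\mathbb E[Dvu]=0$. With $f=p/4$ and $V=(n-1)p/2$, formula (5) gives
$$
\Delta(p)\ge\frac{p\,\kappa(n-1)}{4(n-1)+\kappa^2}\ge c_\pi p\sqrt n. \qquad\square
$$

### A.5. Hardness of certification

We use the following result of Guruswami and Raghavendra (2009). For every $\epsilon'>0$, given linear equations $a_j'\xi=b_j$, $j=1,\dots,J$, with integer coefficients, it is NP-hard to distinguish two cases. In the first, some $\xi$ satisfies at least a share $1-\epsilon'$ of the equations. In the second, no real $\xi$ satisfies more than half.

*Proof of Theorem 4.* Apply the one-control construction of Section A.2 to the binary plot. It uses $U$ only through three intervals of rational length. For small $\rho$, rational choices of the group masses and of $\lambda$ therefore give a finite base data set $(y,v,x)$. Deleting at most a share $(4+\varepsilon/2)\rho^2$ of its rows makes its refitted coefficient negative. Its size depends only on $\rho$ and $\varepsilon$.

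Take a linear system with $\epsilon'=\varepsilon\rho^2/2$. Form one row for each combination of a base row, an equation $j$, and a sign $\zeta=\pm1$. Keep $(y,v)$ and use the controls
$$
z=(1,\ \zeta a_j',\ x+Q\zeta b_j)',
$$
where the integer $Q$ is chosen below. The controls are independent of $v$ and orthogonal to $y$, so the plot is unchanged.

*Nearly satisfiable systems.* Delete the rows that come from the base deletion or from a violated equation. Their share is at most $(4+\varepsilon)\rho^2$. On the remaining rows $b_j=a_j'\xi$, so the controls span the same space as $(1,x,\zeta a_j')$. The sign $\zeta$ is still fair and independent, which makes the last block orthogonal to $(1,x,v,y)$. The refitted coefficient therefore equals that of the base data set, and (a) holds.

*Far from satisfiable systems.* Let $\mathbb E D\le p=\rho/3$. Call $j$ good if both groups $(j,\pm1)$ retain at least half their mass. At most $4pJ<J/2$ equations are not good, so the good equations are inconsistent.

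Let $B\ge1$ bound the coefficients of the system. The least sum of squared errors in the good equations is a ratio of two positive integer Gram determinants. By Hadamard's inequality, it is at least $(JB^2)^{-J}$.

Write $h=h_0+tx$, where $h_0=t_0+\zeta(a_j'\xi+tQb_j)$ for some $(t_0,t,\xi)$. Averaging over $\zeta$ gives
$$
\|h_0\|_R^2\ge\frac1{2J}\sum_{j\text{ good}}(a_j'\xi+tQb_j)^2\ge t^2Q^2\varrho^2,\qquad \varrho^2:=\frac{(JB^2)^{-J}}{2J}.
$$
Lemma 1 now implies $|t|(Q\varrho-\|x\|_2)\le\|h\|_R\le1$. We can thus choose $Q$, with polynomially many digits, so that $|t|\,\|x\|_2\le\rho/20$ for every such rule.

The residual $u$ is centered, is independent of $(j,\zeta)$, and has variance at most one. Put $r_0=\mathbb E[R\mid j,\zeta]$. As in Lemma 1, $|\mathbb E[Ru\mid j,\zeta]|\le\sqrt{r_0(1-r_0)}$. Therefore
$$
\mathbb E[Rhu]\le\|h_0\|_R\sqrt p+\frac\rho{20}\le\Big(\sqrt p+\frac\rho{20}\Big)\sqrt p+\frac\rho{20}\le p+\frac\rho{10}.
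$$
Also $\mathbb E[Dvu]\le p$, because $vu\le1$. By (3), the movement is at most $(2p+\rho/10)/(1-2p)$. This is less than $\rho$ for small $\rho$, so (b) holds. □
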